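\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\mv{A}}\newcommand{\mB}{\mv{B}}\newcommand{\mC}{\mv{C}}
\newcommand{\mD}{\mv{D}}\newcommand{\mE}{\mv{E}}\newcommand{\mF}{\mv{F}}
\newcommand{\mG}{\mv{G}}\newcommand{\mH}{\mv{H}}\newcommand{\mI}{\mv{I}}
\newcommand{\mK}{\mv{K}}\newcommand{\mM}{\mv{M}}\newcommand{\mR}{\mv{R}}
\newcommand{\mS}{\mv{S}}\newcommand{\mT}{\mv{T}}\newcommand{\mU}{\mv{U}}
\newcommand{\mV}{\mv{V}}\newcommand{\mW}{\mv{W}}\newcommand{\mX}{\mv{X}}
\newcommand{\mY}{\mv{Y}}\newcommand{\mZ}{\mv{Z}}
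\newcommand{\tA}{\widetilde{\mv{A}}}
\newcommand{\La}{\mv{\Lambda}}\newcommand{\Ph}{\mv{\Phi}}
\newcommand{\Ps}{\mv{\Psi}}\newcommand{\Th}{\mv{\Theta}}
\newcommand{\Si}{\mv{\Sigma}}\newcommand{\Om}{\mv{\Omega}}
\newcommand{\al}{\mv{\alpha}}\newcommand{\be}{\mv{\beta}}
\newcommand{\ga}{\mv{\gamma}}\newcommand{\ep}{\mv{\epsilon}}
\newcommand{\et}{\mv{\eta}}\newcommand{\ze}{\mv{\zeta}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\bR}{\mathbb{R}}\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\sloppy
\title{Exact VARMA orders of dynamic factor models: serially correlated errors, dynamic loadings and dimension reduction}
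\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic factor model with lagged loadings, VARMA factors and serially correlated ARMA errors is considered. In every dimension and for almost every parameter value, the model is shown to have a VARMA$(P,Q)$ representation if and only if $P$ and $Q$ satisfy four explicit inequalities. The smallest orders that are valid for all parameter values are also found. For autoregressive errors, the representations are shown to have a reduced-rank structure and to be computable by a low-dimensional innovations algorithm. The known VARMA$(p,p)$ representation for VAR$(p)$ factors and white noise errors is a special case. The proofs rest on a necessary and sufficient multivariate version of the Granger--Morris theorem on sums of ARMA series.
\end{abstract}

\section{Introduction}

Consider a zero mean $d$-vector time series $\mX_t$, $t\in\bZ$, generated by the dynamic factor model (DFM)
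\begin{equation}\label{DFM}
\mX_t=\La(L)\mv f_t+\ep_t,\qquad \La(z)=\La_0+\La_1z+\cdots+\La_\ell z^\ell,
\end{equation}
where $L$ is the lag operator, $\mv f_t$ collects $r\geq1$ factors, and the $d\times r$ matrix $\La_0$ has rank $r$. Call a square matrix polynomial \emph{stable} if it is the identity at $z=0$ and its determinant has no zero in $|z|\leq1$. The factors and the errors are the stationary solutions of
\begin{equation}\label{dyn}
\Ph(L)\mv f_t=\Ps(L)\et_t,\qquad \mD(L)\ep_t=\mM(L)\mv e_t,
\end{equation}
where $\Ph,\Ps,\mD,\mM$ are stable of degrees at most $p,q,s,m\in\bN_0=\{0,1,\ldots\}$, respectively. The white noise series $\{\et_t\}\sim$ WN$(\mv0,\Si_\eta)$ and $\{\mv e_t\}\sim$ WN$(\mv0,\Si_e)$ are uncorrelated at all lags, and $\Si_e$ is positive definite. We call the errors \emph{diagonal} if $\mD,\mM,\Si_e$ are diagonal. This is the exact factor model, in which each series has its own ARMA$(s,m)$ error. See \citet{stock:2005} and \citet{fiorentini:2019} for such models and their uses.

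We say that $\{\mX_t\}$ has a vector autoregressive moving average representation of orders $P,Q\in\bN_0$, or \emph{is} VARMA$(P,Q)$, if
\begin{equation}\label{VARMA}
\mA(L)\mX_t=\Th(L)\ze_t,\qquad \{\ze_t\}\sim\mathrm{WN}(\mv0,\Si_\zeta),
\end{equation}
for stable $\mA$ and $\Th$ of degrees at most $P$ and $Q$. A recent review of these models is \citet{duker:2025}.

For $\ell=q=s=m=0$, \citet[Theorem 5.1]{bhamidi:2023} proved that the DFM is VARMA$(p,p)$, that the coefficient matrices have reduced rank, and that the innovations algorithm in dimension $r$ computes the moving average (VMA) part. For white noise errors and $\ell=0$, the orders $(p,\max\{p,q\})$ go back to \citet{pena:1987}, and the Wold representation with one autoregressive factor is derived in \citet[Supplemental Appendix B]{fiorentini:2019}. With serially correlated errors, the scalar case $d=r=1$, $\ell=0$ is the theorem of \citet{granger:1976}, which gives the orders $(p+s,\max\{p+m,q+s\})$. In higher dimensions, the results that we know of are upper bounds \citep{lutkepohl:1984,lutkepohl:2005,dufour:2013}. The standard one is obtained by applying $\det\Ph(L)\,\mD(L)$ to \eqref{DFM}, and reads
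\begin{equation}\label{detbound}
\big(rp+s,\ \max\{rp+m,\ (r-1)p+s+\ell+q\}\big).
\end{equation}
Related recent work concerns network VAR representations of DFMs in large cross-sections \citep{mlikota:2026} and order selection in short panels whose series share their ARMA coefficients \citep{bai:2026}.

Here we determine all the pairs $(P,Q)$ that can occur. Set $a=\min\{P-s,Q-m\}$. We prove that, for almost every parameter value, the DFM \eqref{DFM}--\eqref{dyn} is VARMA$(P,Q)$ \emph{if and only if}
\begin{equation}\label{region}
Q\geq q,\qquad a\geq p-s-\ell,\qquad da\geq rp,\qquad (d-r)a+r(Q-q)\geq r(s+\ell).
\end{equation}
Exceptional parameter values may need larger orders, and we find the exact worst case as well. For autoregressive errors, we show that the reduced-rank structure persists at all these orders, in a dimension not exceeding $r(s+\ell+1)$. The theorem of \citet{bhamidi:2023} is thereby extended to serially correlated errors and lagged loadings, and is supplied with matching lower bounds.

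Several features of \eqref{region} are absent for static loadings and white noise errors. The orders decrease as series are added. Serial correlation in the errors can lower the VMA order. There can also be arbitrarily many incomparable minimal pairs $(P,Q)$.

Our main step is a criterion for the orders of a sum of uncorrelated VARMA series with arbitrary fixed loadings. It covers zero restrictions on the loadings, and errors whose orders differ across series. The tools are classical: the scalar components of \citet{tiao:1989}, the minimal bases of \citet{forney:1975}, and the theorem of \citet{rado:1942} on independent representatives, which has also been used in control theory (e.g.\ \citealp{garone:2016}).

Section \ref{s-prelim} turns the existence of a representation into a problem of linear algebra. Section \ref{s-orders} solves this problem for sums of VARMA series, and Section \ref{s-red} deals with dimension reduction. The main result and its consequences are in Section \ref{s-main}, followed by conclusions in Section \ref{s-concl}. The appendices contain the proofs.

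\section{Preliminaries}\label{s-prelim}

\subsection{DFM as a Sum of Components}

It is convenient to work with the more general model
\begin{equation}\label{sum}
\mX_t=\sum_{i=1}^n\mB_i(L)\mv u_{i,t},\qquad \mF_i(L)\mv u_{i,t}=\mK_i(L)\mv w_{i,t}.
\end{equation}
Here $\mB_i$ is a nonzero $d\times r_i$ polynomial matrix, $\mF_i,\mK_i$ are stable of degrees at most $p_i,q_i$, and the series $\{\mv w_{i,t}\}\sim$ WN$(\mv0,\Om_i)$ are mutually uncorrelated. The DFM is of this form with the two components $(\La,\Ph,\Ps)$ and $(\mI_d,\mD,\mM)$. Diagonal errors may also be counted as $d$ scalar components.

The autocovariance generating function $\mS(z)=\sum_h(\E\mX_{t+h}\mX_t')z^h$ extends from the unit circle to the rational function
\begin{equation}\label{S}
\mS(z)=\sum_{i=1}^n\mB_i(z)\mF_i(z)^{-1}\mK_i(z)\Om_i\mK_i(1/z)'\{\mF_i(1/z)'\}^{-1}\mB_i(1/z)'.
\end{equation}
We assume that $\mS$ is positive definite on the unit circle, as it always is for the DFM. Write
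\[
\pi(z)=\prod_{i=1}^n\det\mF_i(z),\qquad N=\sum_{i=1}^nr_ip_i,\qquad h_i=q_i-p_i .
\]
The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a matrix is the largest degree of an entry. ``Almost every'' refers to Lebesgue measure on the free entries of the coefficient and covariance matrices, with the dimensions and degree bounds held fixed.

\subsection{Candidate VAR Polynomials}

Let $\cM$ be the set of rows $\al\in\bR[z]^{1\times d}$ for which $\al\mS$ has no pole in $1<|z|<\infty$. For $P,Q\in\bZ$, let
\[
\cM(P,Q)=\{\al\in\cM:\ \deg\al\leq P,\ \deg(\al\mS)\leq Q\}.
\]
The Laurent coefficient of $z^h$ in $\al\mS$ on the unit circle is $\E[\{\al(L)\mX_t\}\mX_{t-h}']$. Thus a row of degree at most $P$ lies in $\cM(P,Q)$ exactly when $\al(L)\mX_t$ is uncorrelated with $\mX_{t-h}$ for all $h>Q$. The following lemma is a version of the scalar component characterization of \citet{tiao:1989}. Note that stability is not required in (b).

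\begin{lem}\label{lem-basic}
For the model \eqref{sum} and $P,Q\in\bN_0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\{\mX_t\}$ is VARMA$(P,Q)$;
\item[(b)] some $d\times d$ polynomial matrix equal to $\mI_d$ at $z=0$ has all its rows in $\cM(P,Q)$;
\item[(c)] $\dim\cM(P,Q)=\dim\cM(P-1,Q-1)+d$.
\end{enumerate}
\end{lem}

For the DFM, we use throughout the notation
\begin{equation}\label{ab}
\mG=\mD\La,\qquad \sigma=s+\ell,\qquad a=\min\{P-s,Q-m\},\qquad b=\min\{Q-q,\ a+\sigma-p\}.
\end{equation}
Suppose that polynomial matrices $\tA$ and $\mC$ solve the linear system
\begin{equation}\label{lin}
\tA\mG=\mC\Ph,\qquad \tA(0)=\mI_d,\qquad \deg\tA\leq a,\qquad \deg\mC\leq Q-q.
\end{equation}
Then $\tA(L)\mD(L)\mX_t=\mC(L)\Ps(L)\et_t+\tA(L)\mM(L)\mv e_t$ involves at most $Q$ lags of the noise. Hence $\tA\mD$ satisfies (b), and the DFM is VARMA$(P,Q)$.

For lower bounds, accidental cancellations in \eqref{S} have to be excluded. We call the model \eqref{sum} \emph{regular} if:
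\begin{enumerate}
\item[(R1)] $\pi$ has $N$ distinct roots, and each of them is a pole of $\mS$;
\item[(R2)] $\deg(\al\mS)=\max_i\{\deg(\al\mB_i)+h_i\}$ for every $\al\in\bR[z]^{1\times d}$.
\end{enumerate}
Under (R1), $\deg\pi=N$, so the coefficient of $z^{p_i}$ in $\mF_i$ is nonsingular.

\begin{lem}\label{lem-reg}
(a) If the $\mB_i$ are fixed constant matrices whose columns together span $\bR^d$, the model \eqref{sum} is regular for almost every $(\mF_i,\mK_i,\Om_i)_{i\leq n}$.

(b) The DFM, viewed as a sum of two components, is regular for almost every parameter value, with either diagonal or unrestricted errors. If $\ell=0$, this remains true with $\La_0$ held fixed.
\end{lem}

Both lemmas are proved in Appendix \ref{app-prelim}.

\section{Orders of Sums of VARMA Series}\label{s-orders}

\subsection{An Example with One Factor}

Take $r=1$, $p=2$, $s=1$, $\ell=q=m=0$, and write $\La=\mv\lambda$, $\mD(z)=\mI_d-\mD_1z$. With diagonal errors, each coordinate of $\mX_t$ is ARMA$(3,2)$ by the Granger--Morris theorem. Filtering out the error dynamics, as in \citet{stock:2005}, gives
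\[
\mD(L)\mX_t=(\mv\lambda,\ -\mD_1\mv\lambda)\binom{f_t}{f_{t-1}}+\mv e_t .
\]
The pair $(f_t,f_{t-1})'$ is a VAR$(1)$ series. If $\mv\lambda$ and $\mD_1\mv\lambda$ are linearly independent, the right-hand side is VARMA$(1,1)$ by \citet{bhamidi:2023}, and so $\{\mX_t\}$ is VARMA$(2,1)$. The VMA order is smaller than the value 2 obtained for white noise errors.

In general, this stacking argument needs $d\geq r(\sigma+1)$, and it gives no lower bound. It does indicate that the orders depend on how many directions are available for cancelling autoregressive roots. We now count these directions.

\subsection{General Case}

Each root of $\pi$ imposes one linear condition on a row of the VAR polynomial. By (R2), the rows allowed by the orders $(P,Q)$ form the space
\[
\cA(P,Q)=\{\al\in\bR[z]^{1\times d}:\ \deg\al\leq P,\ \deg(\al\mB_i)\leq Q-h_i\ \text{ for all } i\},
\]
which does not depend on $\mF_i,\mK_i,\Om_i$. When the coefficient of $z^{p_i}$ in $\mF_i$ is nonsingular, division gives uniquely $\al\mB_i=\ga_i\mF_i+\rho_i(\al)$ with $\deg\rho_i(\al)<p_i$. The coefficients of the remainders define a linear map $\rho=(\rho_1,\ldots,\rho_n)$ with values in $\bR^N$.

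\begin{lem}\label{lem-rank}
In a regular model, $\cM(P,Q)=\cA(P,Q)\cap\ker\rho$ for all $P,Q\in\bZ$. For $P,Q\in\bN_0$, the series is VARMA$(P,Q)$ if and only if
\begin{enumerate}
\item[(i)] $\dim\cA(P,Q)=\dim\cA(P-1,Q-1)+d$, and
\item[(ii)] $\rho$ maps $\cA(P-1,Q-1)$ onto $\bR^N$.
\end{enumerate}
\end{lem}

For constant loadings, these conditions can be made explicit. Let $\cV_i=\col\mB_i$ be the column space of $\mB_i$, and set
\[
\cV_J=\sum_{i\in J}\cV_i,\qquad \cW_k=\sum_{i:\ h_i>Q-k}\cV_i ,
\]
an empty sum being $\{\mv0\}$. A row $\al=\sum_{k=0}^P\al_kz^k$ lies in $\cA(P,Q)$ exactly when $\al_k$ annihilates $\cW_k$ for every $k$. Lag $k$ thus offers $\dim(\cV_J+\cW_k)-\dim\cW_k$ free coefficients for cancelling the roots of the components in $J$. The next theorem says that a shortage of such coefficients is the only obstruction to (ii).

\begin{thm}\label{thm-sum}
In \eqref{sum}, fix any nonzero constant matrices $\mB_i$ with $\cV_1+\cdots+\cV_n=\bR^d$. For almost every $(\mF_i,\mK_i,\Om_i)_{i\leq n}$ and all $P,Q\in\bN_0$, the series $\{\mX_t\}$ is VARMA$(P,Q)$ if and only if $Q\geq\max_ih_i$ and
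\begin{equation}\label{hall}
\sum_{i\in J}r_ip_i\ \leq\ \sum_{k=1}^P\big\{\dim(\cV_J+\cW_k)-\dim\cW_k\big\}\qquad\text{for all }J\subset\{1,\ldots,n\}.
\end{equation}
\end{thm}

For a DFM with $\ell=0$ and diagonal errors, the loadings enter \eqref{hall} through only $r$ integers. Let $\bR^I$ be the coordinate subspace indexed by $I\subset\{1,\ldots,d\}$, and put
\[
d_c=\min\{|I|:\ \dim(\bR^I\cap\col\La_0)=c\},\qquad c=1,\ldots,r.
\]
In coding theory, these are the generalized Hamming weights of $\col\La_0$ \citep{wei:1991}.

\begin{cor}\label{cor-load}
Consider the DFM with $\ell=0$, diagonal errors and any fixed $\La_0$ of rank $r$. For almost every value of the other parameters, it is VARMA$(P,Q)$ if and only if $a\geq0$, $b\geq0$ and
\begin{equation}\label{weights}
a\,d_c+\min\{rb,\ c(b+p)\}\geq c(a+s),\qquad c=1,\ldots,r.
\end{equation}
If all $r\times r$ minors of $\La_0$ are nonzero, \eqref{weights} can be replaced by $da+rb\geq r(a+s)$.
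\end{cor}

The results of this section are proved in Appendix \ref{app-orders}.

\section{Dimension Reduction}\label{s-red}

Suppose now that the errors are autoregressive, that is, $m=0$. We may take $\Si_e=\mI_d$, since passing to $\Si_e^{-1/2}\mX_t$ affects neither the orders nor the solvability of \eqref{lin}. The example above shows that the column space of the loadings has to be enlarged. Let $\mH$ be a $d\times\bar r$ matrix whose columns are an orthonormal basis of the span of the columns of all the coefficients of $\mG$. Then $\bar r\leq r(\sigma+1)$ for every $d$. Define the $\bar r$-vector series
\begin{equation}\label{Y}
\mY_t=\mH'\mD(L)\mX_t=\mH'\mG(L)\mv f_t+\mH'\mv e_t .
\end{equation}
The following theorem shows that passing to $\{\mY_t\}$ costs nothing in terms of orders. Its proof, in Appendix \ref{app-red}, combines Lemma \ref{lem-basic} with the projection idea of \citet{bhamidi:2023}.

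\begin{thm}\label{thm-red}
Suppose that $m=0$, $\Si_e=\mI_d$ and \eqref{lin} has a solution. Then the DFM has a VARMA$(P,Q)$ representation with
\begin{equation}\label{lowrank}
\begin{gathered}
\mA(z)=\big\{\mI_d+\mH(\mR(z)-\mI_{\bar r})\mH'\big\}\mD(z),\\
\Th(z)=\mI_d+\sum_{j=1}^Q\mH\mV_j\mH'z^j,\qquad \Si_\zeta=\mI_d+\mH\mU\mH',
\end{gathered}
\end{equation}
where $\mR$ is a stable $\bar r\times\bar r$ polynomial of degree at most $a$. The matrices $\mI_{\bar r}+\mU$ and $\mV_j$ are the limits of the error covariances and the coefficients in the innovations algorithm for $\{\mR(L)\mY_t\}$. Moreover, in the positive semidefinite ordering,
\begin{equation}\label{Ubound}
\mU\succeq\mH'\La_0\Si_\eta\La_0'\mH .
\end{equation}
\end{thm}

With diagonal errors, each VAR coefficient in \eqref{lowrank} is a diagonal matrix plus a matrix of rank at most $\bar r$.

\section{VARMA Orders of DFMs}\label{s-main}

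\subsection{Main Results}

We can now state our main theorem, which is proved in Appendix \ref{app-main}.

\begin{thm}\label{thm-main}
Fix $d\geq r\geq1$ and $p,q,s,m,\ell\in\bN_0$, and let $\{\mX_t\}$ follow the DFM \eqref{DFM}--\eqref{dyn}.
\begin{enumerate}
\item For almost every parameter value, with either diagonal or unrestricted errors, and for all $P,Q\in\bN_0$, the series is VARMA$(P,Q)$ if and only if the inequalities \eqref{region} hold.
\item For every parameter value, the series is VARMA$(P^*,Q^*)$, where
\begin{equation}\label{worst}
P^*=p+s+\kappa,\qquad Q^*=\max\{p+m,\ s+\ell+q\}+\kappa,\qquad \kappa=(r-1)\min\{p,s+\ell\}.
\end{equation}
There is a DFM with diagonal errors for which every VARMA$(P,Q)$ representation has both $P\geq P^*$ and $Q\geq Q^*$.
\item If $m=0$, then, after the normalization $\Si_e=\mI_d$, the representations in parts 1 and 2 can be chosen in the reduced-rank form \eqref{lowrank}. Their VMA parameters are given by the innovations algorithm in dimension $\bar r\leq r(s+\ell+1)$.
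\end{enumerate}
\end{thm}

\begin{rem}
The lower bounds use the stability of $\mA$ but not that of $\Th$, so they apply to noninvertible representations too. If $r=1$ or $p\leq s+\ell$, then \eqref{worst} coincides with \eqref{detbound}, and what part 2 adds is sharpness. Otherwise, it lowers both orders in \eqref{detbound} by $(r-1)(p-s-\ell)$.
\end{rem}

\begin{rem}
Let $\ell=q=s=m=0$, $\Si_e=\mI_d$ and $\La'\La=d\mI_r$. Then $(P^*,Q^*)=(p,p)$, and one may take $\mH=\La/\sqrt d$ and $\mR=\Ph$ in \eqref{lowrank}. This is the representation of \citet{bhamidi:2023}. Part 1 shows that, almost everywhere, neither order can be lowered, however large the other is allowed to be.

The bound \eqref{Ubound} reads $\mU\succeq d\Si_\eta$ here, so $\mU$ has no negative eigenvalue in the invertible representation. It also yields the rates anticipated in equation (3.20) of that paper. Fix $\Ph$ and a nonsingular $\Si_\eta$, and let $\mv\Gamma_h$ be the coefficient of $z^h$ in $\Ph(z)\Ph(1/z)'$. Matching autocovariances gives
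\[
\mI_r+\mU+\sum_{j=1}^p\mV_j(\mI_r+\mU)\mV_j'=d\Si_\eta+\mv\Gamma_0,\qquad
\mV_h(\mI_r+\mU)+\sum_{j=1}^{p-h}\mV_{j+h}(\mI_r+\mU)\mV_j'=\mv\Gamma_h
\]
for $1\leq h\leq p$. As $d\to\infty$, the first equation and \eqref{Ubound} imply $\mU=d\Si_\eta+O(1)$ and $\mV_j=O(d^{-1/2})$. The second then gives $\mV_h=O(d^{-1})$ and, used once more, $\mV_h=d^{-1}\mv\Gamma_h\Si_\eta^{-1}+O(d^{-2})$.
\end{rem}

\subsection{Minimal Orders and Forecasting}

Let $q=m=0$ and $p\geq1$, and let the parameters lie outside the null set of part 1. If $d\geq r\max\{p,s+\ell\}$, then \eqref{region} has the single minimal solution
\[
P=\max\{s+1,\ p-\ell\},\qquad Q=\max\{1,\ p-s-\ell\}.
\]
Each lag in the errors or the loadings therefore removes one VMA lag, until only one is left.

For smaller $d$, the orders depend on the dimension. Take $r=2$, $p=4$, $s=2$ and $\ell=0$. The bound \eqref{detbound} is $(10,8)$ and the worst case \eqref{worst} is $(8,6)$. The minimal orders are $(6,4)$ for $d=2$, $(5,3)$ for $d=3$, and $(4,2)$ for $d\geq4$.

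Minimal orders of a vector series need not be unique (e.g.\ \citealp{farias:2004}). For DFMs, this can happen at almost every parameter value. If $d=2r$, $p=1$, $\ell=0$ and $s\geq2$, then \eqref{region} becomes $a\geq1$ and $a+Q\geq s$. The minimal pairs are
\[
(P,Q)=(s+j,\ s-j),\qquad j=1,\ldots,\lfloor s/2\rfloor .
\]

Whichever pair is used, forecasting takes place in dimension $\bar r$. Let $\Si_e=\mI_d$, and let hats denote best linear one-step predictors from the infinite past. The expression for $\ze_t$ in Appendix \ref{app-red} gives
\[
\widehat\mX_t=\mX_t-\ze_t=\{\mI_d-\mD(L)\}\mX_t+\mH\widehat\mY_t .
\]

\subsection{Connections to Aggregation and Restricted Loadings}

For $d=1$ and scalar components, Theorem \ref{thm-sum} gives $P\geq\sum_ip_i$ and $Q\geq\sum_ip_i+\max_i(q_i-p_i)$. These are the orders of \citet{granger:1976}.

For $n=1$, the theorem concerns a linear transformation of rank $d$ of an $r_1$-vector VARMA$(p_1,q_1)$ series. The minimal orders are almost everywhere $P=\lceil r_1p_1/d\rceil$ and $Q=P-p_1+q_1$. They may be compared with the bounds $(r_1-d+1)p_1$ and $(r_1-d)p_1+q_1$, valid for all parameter values, in \citet[Section 11.6]{lutkepohl:2005}.

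Finally, Corollary \ref{cor-load} shows that the gain from a large cross-section can be lost under zero restrictions. If one factor loads on a single series, then $d_1=1$, and \eqref{weights} forces $Q\geq q+\max\{s/r,\ s-p\}$ for every $d$.

\section{Conclusions}\label{s-concl}

We have found the VARMA orders of the DFM \eqref{DFM}--\eqref{dyn} in every dimension, both for almost every parameter value and in the worst case. The orders are governed by a count of autoregressive roots against the directions available at each lag. For constant loadings, the same count settles the question for general sums of uncorrelated VARMA series. With autoregressive errors, the representations of the DFM can be taken to have reduced rank, and the nonlinear part of their computation has a dimension bounded independently of $d$. We have not obtained such a reduction for errors with a moving average part.

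\appendix

\section{Proofs of Lemmas \ref{lem-basic} and \ref{lem-reg}}\label{app-prelim}

We first recall the minimal basis argument of \citet{forney:1975}. Take a module of polynomial rows over $\bR[z]$; such a module is free. Let $\nu(\al)=\deg(\al\mE)$, where $\mE$ is a rational matrix such that $\nu$ is bounded below on nonzero rows. Choose a basis $\al_1,\ldots,\al_k$ that minimizes $\sum_j\nu_j$, where $\nu_j=\nu(\al_j)$. Then
\begin{equation}\label{forney}
\nu\Big(\sum_jg_j\al_j\Big)=\max_j(\deg g_j+\nu_j),\qquad g_j\in\bR[z].
\end{equation}
Indeed, it suffices that the leading coefficients at infinity of the rows $\al_j\mE$ be linearly independent. Suppose they satisfy a relation with coefficients $c_j$, and choose $i$ with the largest $\nu_i$ among those with $c_i\neq0$. Replacing $\al_i$ by $\sum_jc_jz^{\nu_i-\nu_j}\al_j$ gives a basis with a smaller sum, a contradiction.

\bigskip
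\textit{Proof of Lemma \ref{lem-basic}}: The kernel of $\al\mapsto\al(0)$ on $\cM(P,Q)$ is $z\cM(P-1,Q-1)$. Both (b) and (c) say that this map is onto, so they are equivalent. Under (a), $\mX_{t-h}$ lies in the closed span of $\ze_u$, $u\leq t-h$. It is thus uncorrelated with $\mA(L)\mX_t$ for $h>Q$, which gives (b).

Assume (b). By \eqref{S}, the module $\cM$ contains the rows of $\pi\mI_d$. Hence it has rank $d$, and the determinant of any basis matrix divides $\pi^d$. Take a basis satisfying \eqref{forney} for $\mE=(z^{-P}\mI_d,\ z^{-Q}\mS)$, and note that $\cM(P,Q)=\{\al\in\cM:\nu(\al)\leq0\}$. If some $\nu_j$ were positive, every element of $\cM(P,Q)$ would be a polynomial combination of the other $d-1$ basis rows, contrary to (b). So all the basis rows lie in $\cM(P,Q)$. Multiplying the basis matrix on the left by the inverse of its value at zero, we obtain a stable $\mA$ with rows in $\cM(P,Q)$.

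The series $\mA(L)\mX_t$ has zero autocovariances beyond lag $Q$ and a positive definite spectral density. By the matrix Fej\'er--Riesz theorem \citep{rozanov:1967,hannan:2012}, the autocovariance generating function of such a series equals $\Th(z)\Si_\zeta\Th(1/z)'$, with $\Th$ real and stable of degree at most $Q$. Setting $\ze_t=\Th(L)^{-1}\mA(L)\mX_t$ yields (a). $\blacksquare$

\bigskip
\textit{Proof of Lemma \ref{lem-reg}}: A rational function of the parameters that is defined and nonzero at one point is nonzero almost everywhere. We show that regularity follows from the nonvanishing of finitely many such functions.

\emph{Condition (R1).} Assume $N\geq1$, as there is nothing to prove otherwise. For a large fixed $k$, the function $z^k\pi(z)\pi(1/z)\tr\mS(z)$ is a polynomial in $z$ and the parameters. Condition (R1) holds if its resultant with $\pi$, the discriminant of $\pi$ and the coefficient of $z^N$ in $\pi$ are all nonzero.

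To find such a point, choose nonsingular constant matrices $\mE_i$ such that all the columns $\mv b_{ij}$ of $\mB_i\mE_i$ are nonzero. In case (b), take $\mE_i=\mI$. Set $\mF_i=\mE_i\diag_j(\phi_{ij})\mE_i^{-1}$, $\mK_i=\mI$ and $\Om_i=\mE_i\mE_i'$, with stable scalar $\phi_{ij}$ of degree $p_i$. Then
\[
\tr\mS(z)=\sum_{i,j}\frac{\mv b_{ij}(1/z)'\mv b_{ij}(z)}{\phi_{ij}(z)\phi_{ij}(1/z)} .
\]
The numerators equal $\|\mv b_{ij}(z)\|^2$ on the unit circle, so they have finitely many zeros. It suffices to take the roots of all the $\phi_{ij}$ real, larger than one, distinct, and different from these zeros. In case (b), this point has diagonal errors.

\emph{Condition (R2).} Let $\mT_i=\mF_{i,p_i}^{-1}\mK_{i,q_i}\Om_i$, where $\mF_{i,p_i}$ and $\mK_{i,q_i}$ are the coefficients of $z^{p_i}$ and $z^{q_i}$. All the $\mT_i$ can be made positive multiples of the identity, also with diagonal errors. Given $\al=\sum_j\al_jz^j\neq\mv0$, let $k=\max_i\{\deg(\al\mB_i)+h_i\}$, and let $\mv c_i$ be the coefficient of $z^{k-h_i}$ in $\al\mB_i$. The $\mv c_i$ are not all zero. As $z\to\infty$,
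\[
\al(z)\mS(z)=z^k\{\mv c+O(1/z)\},\qquad \mv c=\sum_i\mv c_i\mT_i\mB_i(0)' .
\]
We need conditions, not depending on $\al$, which ensure $\mv c\neq\mv0$.

In case (a), let $\cN_h=\{\mv y\in\bR^{1\times d}:\mv y\mB_i=\mv0\text{ whenever }h_i>h\}$. The bilinear form
\[
\langle\mv y,\mv y_*\rangle_h=\sum_{i:\,h_i=h}\mv y\mB_i\mT_i\mB_i'\mv y_*'
\]
is well defined on $\cN_h/\cN_{h-1}$, and is positive definite there when the $\mT_i$ are positive definite. Hence these finitely many forms are nondegenerate almost everywhere. Let $h$ be the smallest $h_i$ with $\mv c_i\neq\mv0$, and put $\mv y=\al_{k-h}$. If $h_i>h$, then $k-h>\deg(\al\mB_i)$, so $\mv y\mB_i=\mv0$. If $h_i=h$, then $\mv y\mB_i=\mv c_i$. Thus $\mv y\in\cN_h\setminus\cN_{h-1}$. For $\mv y_*\in\cN_h$ we have $\mv c\mv y_*'=\langle\mv y,\mv y_*\rangle_h$, and nondegeneracy gives $\mv c\neq\mv0$.

In case (b), $\mv c=\mv c_1\mT_1\La_0'+\mv c_2\mT_2$. The matrices
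\[
\mT_1,\qquad \mT_2,\qquad \mT_2+\La_\ell\mT_1\La_0',\qquad \La_0'\mT_2^{-1}\La_\ell
\]
are nonsingular when $\La_\ell=\La_0$ and the $\mT_i$ are positive definite, and hence almost everywhere. Suppose that $\mv c=\mv0$. The row $\al\La$ equals $\mv c_2\La_\ell z^{k-h_2+\ell}$ plus terms of lower degree. If $h_1+\ell<h_2$, then $\mv c_1=\mv0$. If $h_1+\ell=h_2$, then $\mv c_1=\mv c_2\La_\ell$, so $\mv c_2(\mT_2+\La_\ell\mT_1\La_0')=\mv0$. If $h_1+\ell>h_2$, then $\mv c_2\La_\ell=\mv0$, and $\mv c\mT_2^{-1}\La_\ell=\mv0$ gives $\mv c_1=\mv0$. In each case it follows that both $\mv c_1$ and $\mv c_2$ vanish, a contradiction. $\blacksquare$

\section{Proofs of Lemma \ref{lem-rank}, Theorem \ref{thm-sum} and Corollary \ref{cor-load}}\label{app-orders}

\textit{Proof of Lemma \ref{lem-rank}}: Let $x$ be a root of $\det\mF_i$. As $x$ is simple, $\mF_i^{-1}$ has a simple pole there, with a residue of rank one. Let $\mv v_x$ span the column space of this residue. Every other factor in \eqref{S} is analytic at $x$. By (R1), the residue of $\mS$ at $x$ is therefore of rank one, with column space spanned by $\mv\mu_x=\mB_i(x)\mv v_x\neq\mv0$. Consequently,
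\begin{equation}\label{roots}
\begin{split}
\al\in\cM&\iff\al(x)\mv\mu_x=0\text{ for all roots $x$ of }\pi\\
&\iff\al\mB_i\mF_i^{-1}\text{ is a polynomial for all }i\iff\rho(\al)=\mv0 .
\end{split}
\end{equation}
Together with (R2), this proves the first claim.

The last two equivalences in \eqref{roots} hold for complex rows as well. The $N$ functionals $\al\mapsto\al(x)\mv\mu_x$ are linearly independent, by Lagrange interpolation. So $\rho$ has rank $N$ on the space of all polynomial rows. Its rank on $\cA(P+j,Q+j)$ is
\[
N_j=\dim\cA(P+j,Q+j)-\dim\cM(P+j,Q+j),
\]
which is nondecreasing in $j$ and equals $N$ for large $j$.

If (ii) holds, then $N_{-1}=N_0$, and (i) gives Lemma \ref{lem-basic}(c). Conversely, let the series be VARMA$(P,Q)$. For each $j\geq0$, evaluation at zero maps both $\cM(P+j,Q+j)$ and $\cA(P+j,Q+j)$ onto $\bR^{1\times d}$. Its kernels are $z$ times the corresponding spaces with index $j-1$. Both dimensions thus increase by $d$ from $j-1$ to $j$. This gives (i), and also $N_{-1}=N_0=\cdots=N$, which is (ii). $\blacksquare$

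\bigskip
\textit{Proof of Theorem \ref{thm-sum}}: There are countably many pairs $(P,Q)$, so we may fix one. By Lemma \ref{lem-reg}(a), we may assume regularity. The values at zero of the rows in $\cA(P,Q)$ form the annihilator of $\cW_0$. Hence (i) of Lemma \ref{lem-rank} means $\cW_0=\{\mv0\}$, that is, $Q\geq\max_ih_i$.

Write $\cA^-=\cA(P-1,Q-1)$, and let $\Delta(J)$ be the right-hand side of \eqref{hall}. The space $z\cA^-$ consists of the rows $\sum_{k=1}^P\al_kz^k$ with $\al_k$ annihilating $\cW_k$. Therefore the subspace
\[
\cA^-_J=\{\al\in\cA^-:\ \al\mB_i=\mv0\text{ for all }i\in J\}
\]
has codimension $\Delta(J)$ in $\cA^-$. The map $(\rho_i)_{i\in J}$ vanishes on $\cA^-_J$, and under (ii) it has rank $\sum_{i\in J}r_ip_i$. So (ii) implies \eqref{hall}.

Now assume \eqref{hall}. The matrix of $\rho$ on the fixed space $\cA^-$ depends rationally on the coefficients of the $\mF_i$. It is thus enough to find one choice of the $\mF_i$, with $\mF_i(0)=\mI$ and nonsingular coefficient of $z^{p_i}$, for which its rank is $N$. This choice need not be stable.

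We use the following theorem of \citet{rado:1942}. Given finitely many subsets of a finite-dimensional vector space, one can select linearly independent vectors, one from each subset, provided that for every $k$ the union of any $k$ of the subsets spans a space of dimension at least $k$. (Infinite subsets may be replaced by finite ones with the same span.) In the dual space of $\cA^-$, consider
\[
\cE_i=\{\al\mapsto\al(x)\mB_i\mv v:\ x\in\bR,\ \mv v\in\bR^{r_i}\},
\]
and list $\cE_i$ exactly $r_ip_i$ times. The common kernel of $\bigcup_{i\in J}\cE_i$ is $\cA^-_J$, so this union spans a space of dimension $\Delta(J)$. By \eqref{hall}, Rado's theorem applies. We obtain pairs $(x_{ij},\mv v_{ij})$, $j=1,\ldots,r_ip_i$, such that the $N$ functionals
\begin{equation}\label{func}
\al\mapsto\al(x_{ij})\mB_i\mv v_{ij}
\end{equation}
are linearly independent on $\cA^-$.

It remains to realize these pairs as roots and null vectors. For $p_i\geq1$, form the square matrix with columns $(x_{ij}\mv v_{ij}',\ldots,x_{ij}^{p_i}\mv v_{ij}')'$. Its determinant is a nonzero polynomial in the pairs: taking each coordinate vector $p_i$ times produces Vandermonde blocks. Since independence of \eqref{func} is an open condition, we may perturb the pairs so that these matrices are nonsingular and the $x_{ij}$ are distinct. The linear equations $\mF_i(x_{ij})\mv v_{ij}=\mv0$ then determine a polynomial $\mF_i$ of degree at most $p_i$ with $\mF_i(0)=\mI$. Its determinant has $r_ip_i$ distinct roots, so its coefficient of $z^{p_i}$ is nonsingular. For this choice, the functionals \eqref{func} vanish on $\ker\rho$. Hence $\rho$ has rank $N$ on $\cA^-$. $\blacksquare$

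\bigskip
\textit{Proof of Corollary \ref{cor-load}}: Apply Theorem \ref{thm-sum} to the factor component and the $d$ scalar errors. By \eqref{ab},
\[
a+s=\min\{P,\ Q+s-m\},\qquad b+p=\min\{Q+p-q,\ a+s\}.
\]
The condition $Q\geq\max_ih_i$ is thus $b+p\geq0$, which we may assume. For $1\leq k\leq P$, the space $\cW_k$ is $\{\mv0\}$ if $k\leq b+p$, is $\col\La_0$ if $b+p<k\leq a+s$, and is $\bR^d$ otherwise.

Let $I$ index the errors included in $J$, and let $c=\dim(\bR^I\cap\col\La_0)$. According as $J$ omits or includes the factor component, \eqref{hall} reads
\begin{align*}
s|I|&\leq(b+p)|I|+(a+s-b-p)(|I|-c),\\
s|I|+rp&\leq(b+p)(|I|+r-c)+(a+s-b-p)(|I|-c).
\end{align*}
These simplify to $a|I|+c(b+p)\geq c(a+s)$ and $a|I|+rb\geq c(a+s)$. The first with $|I|=1$ implies $a\geq0$, and the second with $I=\emptyset$ implies $b\geq0$. Given $a,b\geq0$, both hold when $c=0$, and for each $c\geq1$ they are most restrictive when $|I|=d_c$. This proves \eqref{weights}.

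If all $r\times r$ minors are nonzero, then $d_c=d-r+c$, and \eqref{weights} becomes $a(d-r)+\min\{rb,c(b+p)\}\geq cs$. The case $c=r$ is $da+rb\geq r(a+s)$. Multiplied by $c/r$, it implies the other cases, because the minimum is at least $cb$. $\blacksquare$

\section{Proof of Theorem \ref{thm-red}}\label{app-red}

The series \eqref{Y} is itself a DFM. Since $\mG=\mH\mH'\mG$, \eqref{lin} gives $(\mH'\tA\mH)(\mH'\mG)=\mH'\mC\Ph$, and so
\[
\mH'\tA(L)\mH\mY_t=\mH'\mC(L)\Ps(L)\et_t+\mH'\tA(L)\mH\mH'\mv e_t .
\]
The right-hand side is uncorrelated with $\mY_{t-h}$ for $h>Q$. By Lemma \ref{lem-basic}, there is a VARMA$(a,Q)$ representation $\mR(L)\mY_t=\mV(L)\mv\xi_t$. Write $\mV(z)=\mI_{\bar r}+\sum_{j=1}^Q\mV_jz^j$ and $\E\mv\xi_t\mv\xi_t'=\mI_{\bar r}+\mU$.

The series $\mv n_t=(\mI_d-\mH\mH')\mv e_t$ is white noise, is uncorrelated with $\{\mY_t\}$ at all lags, and satisfies $\mD(L)\mX_t=\mH\mY_t+\mv n_t$. Hence $\ze_t=\mH\mv\xi_t+\mv n_t$ is white noise with covariance $\mI_d+\mH\mU\mH'$. With $\mA,\Th$ as in \eqref{lowrank},
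\[
\mA(L)\mX_t=\mH\mR(L)\mY_t+\mv n_t=\mH\mV(L)\mv\xi_t+\mv n_t=\Th(L)\ze_t .
\]
Both polynomials are stable, because $\det\mA=\det\mR\det\mD$ and $\det\Th=\det\mV$.

By stability, $\mv\xi_t$ is the linear innovation both of $\mY_t$ and of $\mZ_t=\mR(L)\mY_t$. It therefore differs from $\mH'(\La_0\et_t+\mv e_t)$ by a vector in the closed span of $\et_u,\mv e_u$, $u<t$. These two terms are uncorrelated, which proves \eqref{Ubound}.

Finally, let $\mv\xi^{(k)}$ be the error in predicting $\mZ_0$ linearly from $\mZ_{-1},\ldots,\mZ_{-k}$. At step $k$, the innovations algorithm \citep[Section 11.4]{brockwell:1991} returns $\Si_k=\E\mv\xi^{(k)}\mv\xi^{(k)\prime}$ and $\Th_{k,j}=\E(\mZ_j\mv\xi^{(k-j)\prime})\Si_{k-j}^{-1}$. Since $\mv\xi^{(k)}\to\mv\xi_0$ in mean square, these converge to $\mI_{\bar r}+\mU$ and $\mV_j$. $\blacksquare$

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

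\textit{Part 1}: Fix $(P,Q)$. By the definition of $b$, the inequalities \eqref{region} are equivalent to
\begin{equation}\label{count}
a\geq0,\qquad b\geq0,\qquad da+rb\geq r(a+\sigma).
\end{equation}
By Lemma \ref{lem-reg}(b), we may assume that the DFM is regular and that $\La_\ell$ has rank $r$. Then $\mD$ and $\Ph$ have nonsingular coefficients of $z^s$ and $z^p$, and the coefficient of $z^\sigma$ in $\mG$ has rank $r$. Lemma \ref{lem-rank} gives
\begin{equation}\label{Mab}
\cM(P+j,Q+j)=\{\be\mD:\ \be\mG=\ga\Ph,\ \deg\be\leq a+j,\ \deg\ga\leq b+j\},\qquad j\in\bZ,
\end{equation}
where $\be,\ga$ are polynomial rows. Here we used that $\be\mG=\ga\Ph$ already forces $\deg\ga\leq\deg\be+\sigma-p$. If the series is VARMA$(P,Q)$, then $\be(0)$ in \eqref{Mab} with $j=0$ can be arbitrary, and $\ga(0)=\be(0)\La_0$. So $a,b\geq0$ is necessary, and we assume it from now on.

Let $\cP_k^l$ be the space of polynomial rows of length $l$ and degree less than $k$. Consider the generalized Sylvester maps (cf.\ \citealp{bitmead:1978})
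\[
\cS_j:\cP^d_{a+j}\times\cP^r_{b+j}\to\cP^r_{a+\sigma+j},\qquad \cS_j(\be,\ga)=\be\mG-\ga\Ph,\qquad j\geq0.
\]
We claim that \emph{the series is VARMA$(P,Q)$ if and only if $\cS_0$ is onto, and that \eqref{lin} is then solvable.}

Suppose that $\cS_0$ is onto. The rows of $(\La_0\Ph-\mG)/z$ lie in $\cP^r_{a+\sigma}$, so this matrix equals $\mA_*\mG-\mC_*\Ph$ with $\deg\mA_*<a$ and $\deg\mC_*<b$. Then $\tA=\mI_d+z\mA_*$ and $\mC=\La_0+z\mC_*$ solve \eqref{lin}, and the series is VARMA$(P,Q)$.

Conversely, suppose that the series is VARMA$(P,Q)$. By \eqref{Mab}, $\ker\cS_j$ is isomorphic to $\cM(P+j-1,Q+j-1)$. By Lemma \ref{lem-basic}, its dimension grows by $d$ when $j$ grows by one. The dimensions of the domain and the target grow by $d+r$ and $r$. So the codimension of the image of $\cS_j$ does not depend on $j$, and it suffices to show that $\cS_j$ is onto for large $j$.

If $\Ph(x)\mv v=\mv0$ with $\mv v\neq\mv0$, then $\mD(x)$ is nonsingular by (R1), and $\La(x)\mv v\neq\mv0$ as in the proof of Lemma \ref{lem-rank}. Thus $(\mG',\Ph')'$ has full column rank at every complex point. Such a matrix has a polynomial left inverse \citep[Section 6.3]{kailath:1980}. Hence $\cP^r_\sigma$ lies in the image of $\cS_j$ for large $j$. Since the coefficient of $z^\sigma$ in $\mG$ has rank $r$, any row in $\cP^r_{a+\sigma+j}$ can be brought into $\cP^r_\sigma$ by subtracting some $\be\mG$ with $\be\in\cP^d_{a+j}$. This proves the claim.

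Comparing the dimensions of the domain and the target of $\cS_0$ shows that \eqref{count} is necessary. For sufficiency, assume \eqref{count}. The matrix of $\cS_0$ is polynomial in the parameters, so it is enough to find one DFM with diagonal errors for which $\cS_0$ is onto.

Fix $\La_0$ with all $r\times r$ minors nonzero. Consider an auxiliary DFM with the constant loadings $\La_0$, VARMA$(p,q)$ factors, and diagonal ARMA$(\sigma,m)$ errors with autoregressive polynomials $g_1,\ldots,g_d$. For this model, the orders $(P+\ell,Q)$ lead to the same values of $a$ and $b$. By Corollary \ref{cor-load}, Lemma \ref{lem-reg}(b) and the claim, the map $\cS_0$ formed with $\mG=\diag(g_i)\La_0$ is onto for almost every stable $(\Ph,g_1,\ldots,g_d)$. Polynomials with $\sigma$ distinct real roots larger than one form a nonempty open set, so we may take all the $g_i$ of this kind. Factor $g_i=\delta_i\lambda_i$ into real stable polynomials of degrees $s$ and $\ell$. The DFM with $\mD=\diag(\delta_i)$ and $\La=\diag(\lambda_i)\La_0$ has the same $\mG$, and hence the same $\cS_0$. This proves part 1.

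\bigskip
\textit{Part 2, upper bound}: Consider the module of polynomial rows $(\be,\ga)$ with $\be\mG=\ga\Ph$. It contains the rows of $((\det\Ph)\mI_d,\ \mG\adj\Ph)$, and $\be$ determines $\ga$. So it has rank $d$, and every basis matrix $(\tA,\mC)$ has $\tA(0)$ nonsingular. Choose a basis satisfying \eqref{forney} for
\[
\nu(\be,\ga)=\max\{\deg\be+\sigma,\ \deg\ga+p\}.
\]
For large $k$, the elements with $\nu<k$ form a space of dimension $\sum_j(k-\nu_j)$. This space is the kernel of a linear map from $\cP^d_{k-\sigma}\times\cP^r_{k-p}$ to $\cP^r_k$, so its dimension is at least $d(k-\sigma)-rp$. Therefore
\[
\sum_{j=1}^d(\nu_j-\sigma)\leq rp .
\]
Every term is nonnegative, since $\tA$ has no zero row. As $\mC(0)=\tA(0)\La_0$ has rank $r$, at least $r$ rows of $\mC$ are nonzero, and the corresponding terms are at least $p-\min\{p,\sigma\}$. It follows that, for every $j$,
\[
\nu_j-\sigma\leq rp-(r-1)(p-\min\{p,\sigma\})=p+\kappa .
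\]
Thus $\deg\tA\leq p+\kappa$ and $\deg\mC\leq\sigma+\kappa$. After multiplication by $\tA(0)^{-1}$, the pair solves \eqref{lin} for $(P^*,Q^*)$.

\bigskip
\textit{Part 2, sharpness}: First let $d=r$, and put $k=\min\{p,\sigma\}$. Choose stable scalar polynomials $g,\varphi,\psi,\vartheta$ of degrees $\sigma-k,p-k,q,m$, and $\omega_1,\ldots,\omega_r$ of degree $k$, such that the product of all of them has distinct real roots. With $\mv1$ the vector of ones, set
\[
\mW=\diag(\omega_j),\qquad \mW_\tau=\mW+\tau z^k\mv1\mv1',\qquad
\chi=\det\mW_\tau=\prod_j\omega_j+\tau z^k\sum_j\prod_{i\neq j}\omega_i .
\]
Take $\tau=0$ if $k=0$, and a small $\tau\neq0$ otherwise. Then $\mW_\tau$ is stable, $\chi$ has degree $rk$, and $\chi$ has no root in common with $g\psi\vartheta\det\mW$. Define
\[
\Ph=\varphi\mW_\tau,\qquad \Ps=\psi\mI_r,\qquad \mM=\vartheta\mI_r,\qquad \Si_e=\mI_r,\qquad \Si_\eta=v\mI_r,\quad v>0.
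\]
Factor $\mG=g\mW$ as $\mD\La$, with $\mD$ and $\La$ stable and diagonal, and with diagonal entries of degrees exactly $s$ and $\ell$.

We have $\mS=\La\Ph^{-1}\mE_1+\mD^{-1}\mE_2$, where $\mE_1$ and $\mE_2$ are analytic and nonsingular at the roots of $\det\Ph\det\mD$. The two determinants have no common root. If $\mA$ is the VAR polynomial of a VARMA$(P,Q)$ representation, its rows lie in $\cM(P,Q)$. Hence $\tA=\mA\mD^{-1}$ and $\tA\mG\Ph^{-1}$ are polynomials. Since $\mW_\tau\mW^{-1}\mv1=(\chi/\det\mW)\mv1$,
\[
\tA\mG\Ph^{-1}\mv1=\frac{g\det\mW}{\varphi\chi}\,\tA\mv1 .
\]
The fraction is in lowest terms, so $\varphi\chi$ divides the nonzero vector $\tA\mv1$. Thus $\deg\tA\geq p-k+rk=p+\kappa$, and $P\geq\deg\mA=\deg\tA+s\geq P^*$.

The two terms of $\mS$, divided by $z^{\ell+q-p}$ and $z^{m-s}$ respectively, have nonsingular limits at infinity. Let $h=\max\{\ell+q-p,\ m-s\}$. For all but finitely many $v$, the limit of $z^{-h}\mS(z)$ is also nonsingular. For such $v$,
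\[
Q\geq\deg(\mA\mS)=\deg\mA+h\geq P^*+h=Q^*.
\]
If $d>r$, append $d-r$ uncorrelated white noise coordinates with zero loadings. Then $\mS$ is block diagonal, and the argument applies to the upper left $r\times r$ block of $\mA$.

\bigskip
\textit{Part 3}: In parts 1 and 2, existence was proved by solving \eqref{lin}. Theorem \ref{thm-red} therefore applies. $\blacksquare$

\end{document}
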